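# Cycle Length, Not Diameter: Tight Bounds for Robust and Hierarchical Push-Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Push-sum with running sums is a standard tool for state estimation and tracking over unreliable networks. When each link is only guaranteed to work once every $B$ rounds, its known guarantees deteriorate exponentially with the network diameter. In this paper, we remove the diameter from the exponent and identify what replaces it.

Suppose that the links of an $n$-agent network can be partitioned into directed cycles of length at most $\ell$. Every bidirectional network qualifies with $\ell=2$. We prove that, under every failure pattern, the convergence time, the reciprocals of the push-sum masses, and the transient of linear estimation are at most $n^{O(B\ell)}$. We construct networks showing that the exponent is optimal up to an absolute constant. The bounds extend to the hierarchical push-sum of Mclaughlin, Ding, Erdogmus and Su, with exponent $O(B\ell)$ for polynomially long synchronization periods and $O(B\ell^2)$ for all periods.

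## 1 Introduction

Sensors in power grids, vehicle fleets and undersea deployments must estimate a common state over links that lose packets without notice. A standard remedy is push-sum [2] with running sums [3]. Each agent holds a value and a mass, forwards shares of both, and uses their ratio as its estimate. A lost share is recovered the next time the link works. The protocol converges as long as every link works once in every $B$ rounds.

The worst-case analyses of this protocol rest on one quantity: the fraction of a node's content that a given agent holds at a given later time. This fraction controls how quickly disagreement decays. It also controls how small a mass can become, and hence how much a new measurement is amplified.

The known lower bounds on this fraction follow a single path through the network and are exponentially small. With $\beta=(d_{\max}+1)^{-2}$, Su [4] obtains $\beta^{nB+1}$. Mclaughlin, Ding, Erdogmus and Su [1] split the network into $M$ sub-networks of diameter at most $D^*$, join them through a parameter server, and obtain $\beta^{2D^*B}/(4M^2)$. For a square grid of $n$ agents, this is still $2^{-\Theta(B\sqrt n)}$. These bounds leave open whether packet drops really make large networks exponentially slow.

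In this paper, we show that an exponential slowdown requires long one-way cycles. A large diameter alone cannot cause it.

**Contributions.**

- We prove a lower bound on this fraction for every strongly connected network and every failure pattern (Theorem 1). For a single network whose links split into cycles of length at most $\ell$, the bound is $n^{-O(B\ell)}$. No assumption is made on degrees, diameter, expansion or geometry. The theorem also covers the hierarchical algorithm of [1].
- We determine the worst-case convergence time of robust push-sum over such networks to be $n^{\Theta(B\ell)}$, for $B\ge3$ and $\ell\le\sqrt n$ (Theorems 2 and 3). We prove corresponding lower bounds for the masses and for the hierarchical algorithm.
- We derive polynomial network constants for state estimation and tracking (Theorems 4 and 5). For estimation, we also prove a matching lower bound on the time needed to reach centralized accuracy.

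## 2 Related Work

### 2.1 Hierarchical algorithms

Epstein et al. [6] used hierarchical decomposition to accelerate average consensus over reliable links. Mclaughlin et al. [1] combined a parameter server with running sums and built estimation and tracking algorithms on the resulting primitive. Their analytical case for hierarchy is that it reduces the diameter in the exponent. We analyze their consensus algorithm without modification.

### 2.2 Fault-tolerant algorithms

Running sums are due to Hadjicostis, Vaidya and Domínguez-García [3]. Su [4] gave a finite-time rate and suggested that graph structure might improve it. Spiridonoff, Olshevsky and Paschalidis [5] allowed delays and asynchrony and proved asymptotically centralized performance for stochastic optimization. Their network constants are exponential in $n$, and they left the length of the transient open.

Polynomial rates are known for doubly stochastic updates [7], for undirected graph sequences with fixed degrees [8], and for constant delays [9]. Unannounced one-way drops fit none of these models. For random drops, Gerencsér and Szemerédi [10] describe the asymptotic rate through Lyapunov exponents.

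### 2.3 Comparison with Previous Work

Our central problem concerns a random walk whose clock is controlled by an adversary. We must show that the walk is at a given vertex at a given time with non-negligible probability. For controlled walks on $\mathbb Z$, a polynomial lower bound is sketched by Gurel-Gurevich, Peres and Zeitouni [11]. Armstrong and Zeitouni [12] obtain the decay exponents for controlled martingales in $\mathbb R^d$. Those arguments use Euclidean scaling, which an arbitrary network lacks.

Our cycle condition is Mathieu's centering condition [13]. The proof enlarges a set of good starting points scale by scale, in the spirit of Krylov and Safonov [14] and of region growing [15]. It also borrows small powers of supersolutions from Moser [16], the Donsker–Varadhan functional [17], and dyadic truncation [18]. The new step replaces geometric assumptions by a volume budget: an expensive scale must enlarge the good set proportionally. All the required inequalities are proved below.

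## 3 Problem Formulation

### 3.1 System Model

There are $N$ agents, divided into $M$ directed sub-networks $G(\mathcal V_i,\mathcal E_i)$ with at most $n$ agents each. Sub-network $i$ has a designated agent $o_i$, which communicates reliably with a parameter server (PS) once every $\Gamma$ rounds. When $M=1$ the PS has no effect, and we set $\Gamma=1$.

As in [3, 4, 5], the nominal link sets are fixed, and agent $x$ knows its out-degree $d_x$. The model of [1] also allows the nominal links to vary, which we do not.

**Assumption 1.** Every sub-network is strongly connected.

In each sub-network, let $P_{xy}=1/(d_x+1)$ if $y=x$ or $(x,y)$ is a link, and $P_{xy}=0$ otherwise. Let $\pi$ be the stationary distribution of $P$. The flow $\pi_xP_{xy}$ is a circulation, so

$$\pi_xP_{xy}=\sum_{\gamma\ni(x,y)}\omega_\gamma \tag{1}$$

for some simple directed cycles $\gamma$ and weights $\omega_\gamma>0$. Loops count as cycles of length one.

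**Definition 1.** The *cycle length* $\ell\ge2$ and the *imbalance* $\nu\ge2$ are any integers such that every sub-network has a decomposition (1) with all $|\gamma|\le\ell$ and satisfies $\min_x\pi_x\ge1/\nu$.

Both parameters describe the failure-free network. If the links can be partitioned into cycles of length at most $\ell$, then $\pi_x\propto d_x+1$ and we may take $\nu=n^2$. Bidirectional networks have $\ell=2$. The torus with one-way links in the directions $(1,0)$, $(0,1)$ and $(-1,-1)$ has $\ell=3$.

### 3.2 Threat Model

Any link may drop its packet in any round, and the sender is not informed. Opposite links need not fail together.

**Assumption 2.** Every link is operational at least once in any $B$ consecutive rounds.

### 3.3 State Dynamics and Local Observation Models

The state follows $w^*[t]=Aw^*[t-1]$ with $\|A\|\le1$. Agent $j$ observes $y_j[t]=H_jw^*[t]+\xi_j[t]$. The noises are centered and independent across agents and time. State estimation is the case $A=I$.

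## 4 Hierarchical Average Consensus under Packet-dropping Failures

We first recall the algorithm. Agent $j$ keeps a running sum $\sigma_j$ and, for each incoming link $(k,j)$, the last running sum $\rho_{kj}$ received on it.

> **Algorithm 1: Hierarchical Push-Sum (HPS) [1].** Initially $z_j=w_j$, $m_j=1$, and all running sums are zero. In round $t\ge1$, the following steps are applied to $z$ and, with separate running sums, to $m$.
>
> 1. *Split.* Set $z_j\leftarrow z_j/(d_j+1)$, then $\sigma_j\leftarrow\sigma_j+z_j$.
> 2. *Deliver.* Broadcast $\sigma_j$. For each operational link $(k,j)$, set $z_j\leftarrow z_j+\sigma_k-\rho_{kj}$, then $\rho_{kj}\leftarrow\sigma_k$.
> 3. *Split.* Repeat step 1.
> 4. *Fuse.* If $\Gamma$ divides $t$, simultaneously set $z_{o_i}\leftarrow\frac12z_{o_i}+\frac1{2M}\sum_{i'}z_{o_{i'}}$ for all $i$.
>
> Agent $j$ outputs $z_j[t]/m_j[t]$.

For $M=1$ this is the robust push-sum of [4]. Following [3], we add a virtual node for each link $(k,j)$, holding the undelivered amount $\sigma_k-\rho_{kj}$. A *node* is an agent or a virtual node. Let $\Psi_{xy}(r,t)$ be the fraction of the content of node $x$ at the start of round $r$ that is at node $y$ at the end of round $t$. The matrix $\Psi(r,t)$ is row-stochastic, and $\Psi(t+1,t)=I$.

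**Theorem 1.** *There is an absolute integer constant $C_0$ with the following property. Suppose that Assumptions 1 and 2 hold. Put $S_0=B\nu^{C_0}$ and*

$$\kappa=\begin{cases}\ell&\text{if }M=1\text{ or }\Gamma\ge S_0,\\ \ell^2&\text{otherwise,}\end{cases}\qquad S=\Gamma+2S_0,\qquad \delta=\frac{1}{M^2\,\nu^{C_0B\kappa}}.$$

*Then $\Psi_{xj}(r,t)\ge\delta$ for every node $x$, every agent $j$, and all rounds with $t-r+1\ge S$.*

To explain the proof, view a unit of mass as a random token. The token could reach $j$ and wait there until round $t$, but waiting at one agent has exponentially small probability. Instead, it waits in a sequence of $O(\log\nu)$ regions, each of which loses probability at half the rate of the one it visits next. A large cost for moving between two regions forces a large ratio between their volumes. Since volumes lie in a polynomial range, the costs telescope.

Theorem 1 gives the following convergence rate.

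**Theorem 2.** *Under Assumptions 1 and 2, every agent $j$ and every $t\ge S$ satisfy $m_j[t]\ge N\delta$ and*

$$\Big\|\frac{z_j[t]}{m_j[t]}-\frac1N\sum_kw_k\Big\|\le\frac{\sum_k\|w_k\|}{N\delta}\,(1-\delta)^{\lfloor t/S\rfloor}.$$

Define the convergence time $T_{\rm cons}$ as the first time from which every agent's error stays below $1/4$, for all inputs in $[-1,1]$ and all admissible failure patterns. By Theorem 2,

$$T_{\rm cons}\le \Gamma M^2\ln(2M)\,\nu^{O(B\kappa)}.$$

The next theorem shows that both $B$ and $\ell$ are needed in the exponent.

**Theorem 3.** *Let $B\ge3$, $\ell\ge2$, $k\ge\max\{\ell,64\}$, $n=\ell k$ and $\varepsilon=n^{-B\ell/48}$. There is an $n$-agent network, whose links can be partitioned into $\ell$-cycles, with an agent $v$ such that the following hold.*

*(a) For $M=1$, some failure pattern gives $m_v[t]\le n\varepsilon$ at every positive multiple $t$ of $B\ell$.*

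*(b) For two copies of the network, each with designated agent $v$, and any $\Gamma\ge B\ell$, we have $T_{\rm cons}\ge\Gamma/\varepsilon-B$.*

*(c) For $M=1$ and even $\ell$, we have $T_{\rm cons}\ge1/(6\varepsilon)-B$.*

*Parts (a) and (b) also hold for the bidirectional complete binary tree of depth $R\ge1$ with $n$ agents, with $\varepsilon=n^{-B/100}$ and $BR$ in place of $B\ell$.*

**Remark 1.** Consider single networks with at most $n$ agents whose links split into cycles of length at most $\ell\le\sqrt n$. For $B\ge3$ and large $n$, their worst-case convergence time is $n^{\Theta(B\ell)}$. For odd $\ell$, apply part (c) with $\ell-1$. Part (b) includes the choice $\Gamma=BD^*$ made in [1]. With that choice, the worst case over two bidirectional sub-networks is $n^{\Theta(B)}$, even with degrees at most three.

**Remark 2.** In the exponent of the bound of [1], Theorem 1 replaces $D^*\ln(1/\beta)$ by $O(\kappa\ln\nu)$. On a bidirectional ring, the guarantee improves from $2^{O(Bn)}$ to $n^{O(B)}$. The earlier bound can still be better when the diameter is small. On a one-way ring, where $\ell=n$, exponential behavior is real: the proof of part (a) gives masses at most $n2^{-(n-1)(B-3)}$.

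**Remark 3.** For $M=1$, the proof uses only that every share is split again after a bounded time. It therefore also applies to the bounded delays and asynchronous activations of [5], with $B$ replaced by that time bound.

## 5 State Estimation

Let $A=I$. Suppose that $K=\sum_jH_j^\top H_j$ is known to the agents and has smallest eigenvalue $\lambda_{\min}>0$. Run HPS from $z_j[0]=0$, and let agent $j$ add $H_j^\top y_j[t]$ to $z_j$ at the end of round $t$. We compare its estimate with centralized least squares:

$$\hat w_j[t]=\frac{NK^{-1}z_j[t]}{t\,m_j[t]},\qquad \hat w[t]=\frac{K^{-1}}t\sum_{r=1}^t\sum_kH_k^\top y_k[r].$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $\mathbb E\|H_j^\top y_j[t]\|^2\le L^2$ for all $j$ and $t$. Then, for $t\ge S$,*

$$\big(\mathbb E\|\hat w_j[t]-\hat w[t]\|^2\big)^{1/2}\le\frac{NLS}{\lambda_{\min}\delta^2\,t}.$$

*In the scalar model with $H_j=1$, $|w^*|\le1$ and unit noise variance, let $T_{\rm est}$ be the first time from which every agent's mean squared error stays within twice the centralized value $1/(Nt)$, under every failure pattern. Then $T_{\rm est}\le\lceil12NS^2/\delta^4\rceil$. For $M=1$ and the first network of Theorem 3,*

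$$T_{\rm est}\ge \frac1{2n\varepsilon^2}-B\ell .$$

**Remark 4.** Over the networks of Remark 1, the worst-case transient is thus $n^{\Theta(B\ell)}$ once $B\ell$ exceeds an absolute constant. For this linear estimator, this answers the analogue of the question left open in [5].

## 6 State Tracking

The tracking algorithm of [1] multiplies the values and their running sums by $A$ in each round and adds a local gradient step. We take it in the matrix form derived there:

$$z_y[t]=A\sum_x\Psi_{xy}(t,t)\,z_x[t-1]+g_y[t],\qquad z[0]=0. \tag{2}$$

The innovation $g_y[t]$ vanishes at virtual nodes, and the masses evolve as in HPS. A centralized processor receiving the same innovations would compute $\bar z[t]=A\bar z[t-1]+\frac1N\sum_kg_k[t]$, with $\bar z[0]=0$.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and that $\|g_k[t]\|\le\eta L_0/t$, as is the case for step sizes $\eta/t$ and gradients bounded by $L_0$. Then, for every agent $j$ and $t\ge S$,*

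$$\Big\|\frac{z_j[t]}{m_j[t]}-\bar z[t]\Big\|\le\frac{\eta L_0S^2}{\delta^3\,t}.$$

**Remark 5.** The corresponding disagreement bound in [1, Theorem 3] has the same $1/t$ decay, with a constant exponential in $D^*B$. Here the constant is polynomial in $\nu$, $M$ and $\Gamma$ for fixed $B$ and $\ell$.

## 7 Conclusion

Under adversarial packet drops, robust push-sum has polynomial guarantees on every balanced network with bounded cycle length, whatever its diameter. The optimal exponent is of order $B\ell$. For fixed $B$ and $\ell$, clustering such a network can therefore save only a polynomial factor.

For short synchronization periods, the hierarchical exponent remains between $B\ell$ and $B\ell^2$. We have not optimized the absolute constants. Our lower bounds concern this protocol and do not rule out faster ones.

## A Hierarchical Consensus

Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\mu(\psi)=\sum_x\mu_x\psi_x$ and $\operatorname{osc}\psi=\max\psi-\min\psi$.

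### A.1 Token Construction

The matrix $\Psi$ is the transition matrix of a token that moves as follows.

- At a split, a token at agent $x$ chooses $y$ with probability $P_{xy}$. It stays if $y=x$, and otherwise enters the virtual node $(x,y)$.
- When link $(x,y)$ delivers, a token in its virtual node moves to $y$.
- At a fusion, a token at a designated agent visits the PS with probability $1/2$. The PS sends it to a uniformly random designated agent.

Fix a sub-network, its designated agent $o$, and a target agent $v$. Let $Q$ be $P$ with the entry $P_{oo}$ decreased by $\chi$, and let $1-\lambda_*$ be the Perron eigenvalue of $Q$. We treat two cases together:

$$\text{free: } \chi=0,\ \ \bar\kappa=\ell,\ \ \lambda_\circ=\nu^{-3};\qquad\quad \text{leaky: } \chi=P_{oo}/2,\ \ \bar\kappa=\ell^2,\ \ \lambda_\circ=\lambda_*.$$

The $Q$-walk is killed with probability $\chi$ at each step taken from $o$.

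Put $b=2B$. Define $U(x,s)$, recursively in $s\ge1$, as the smallest nonnegative function satisfying

$$U(v,s)\ge Q_{vv}^{\,s}\quad(s\ge1),\qquad U(x,s)\ge\sum_yQ_{xy}\min_{1\le j\le b}U(y,s-j)\quad(s>b). \tag{3}$$

Fix a round $t$ and number the splits backwards, so that split 1 is the second split of round $t$. Let $W(x,s)$ be the probability that a token at agent $x$ just before split $s$ is at $v$ just after split 1, without visiting the PS in between.

The function $W$ satisfies (3) in the leaky case. Indeed, a token that enters a virtual node takes its next split, at the receiving agent, between 1 and $2B$ splits later. Fusion cannot affect it in the meantime, because each delivery is immediately followed by a split. Fusion therefore affects only a token that has just taken the loop at $o$, and spares it with probability $1/2$. The first inequality in (3) comes from taking the loop at $v$ at every split.

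By induction on $s$, we have $W\ge U$. In the absence of fusion, the same holds in the free case.

**Proposition 1.** *There is an absolute constant $C_1$ such that, in both cases and for all $x$ and $v$,*

$$U(x,s)\ge\exp(-C_1\bar\kappa\lambda_\circ s)\qquad\text{whenever } s\ge C_1b\ln\nu/\lambda_\circ .$$

### A.2 Auxiliary Lemmas

Let $(\pi_xh_x)_x$ be the left Perron vector of $Q$, normalized by $\min h=1$. In the free case $h\equiv1$. We write $\tau$ for hitting times, with $\tau=\infty$ if the walk is killed first.

**Lemma 1.** *We have $\lambda_\circ\ge\nu^{-C}$ and $\max h\le\nu^C$. For all $x,y$, the $Q$-walk from $x$ visits $y$ within $k_\circ=\lceil C\ln\nu/\lambda_\circ\rceil$ steps with probability at least $\nu^{-3}/2$.*

*Proof.* The sub-network has at most $\nu$ agents, so $P_{xy}\ge1/\nu$ on links and loops. For the $P$-walk and a link $(x,y)$, the return time formula gives $1/\pi_x\ge P_{xy}\mathbb E_y\tau_x$. Hence $\mathbb E_y\tau_x\le\nu^2$. Summing along a directed path, every expected hitting time is at most $\nu^3$. Markov's inequality settles the free case.

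In the leaky case, the walk is killed within $2\nu^3+1$ steps with probability at least $1/(4\nu)$, from any start. This gives $\lambda_*\ge\nu^{-C}$.

Consider the equation $\sum_x\pi_xh_xQ_{xy}=(1-\lambda_*)\pi_yh_y$. For $y\ne o$, it says that $(1-\lambda_*)h_y$ is an average of values of $h$. Thus $h$ has its minimum at $o$. Summing over $y$ gives $\lambda_*\pi(h)=\chi\pi_o\le1$, so $\max h\le\nu/\lambda_*$. Iterating the equation shows that the walk from $x$ survives $k$ steps with probability at most

$$(1-\lambda_*)^k\frac{\pi(h)}{\pi_xh_x}\le\nu^Ce^{-\lambda_*k}.$$

For $y\ne o$, the $P$-walk from $o$ makes at most $\nu^3$ visits to $o$ in expectation before hitting $y$. It therefore reaches $y$ before returning to $o$ with probability at least $\nu^{-3}$. It follows that the $Q$-walk from any $x$ eventually visits any $y$ with probability at least $\nu^{-3}$. Subtracting the probability of surviving $k_\circ$ steps finishes the proof. ∎

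**Lemma 2.** *Let $R$ be an irreducible nonnegative matrix with Perron eigenvalue at least $\zeta>0$, and let $\psi>0$. There is a function $\phi$ with $0<\phi\le\psi$ and $R\phi\ge\zeta\phi$, such that $R\phi=\zeta\phi$ wherever $\phi<\psi$.*

*Proof.* The functions with $0\le\phi\le\psi$ and $R\phi\ge\zeta\phi$ are closed under pointwise suprema. They include a small multiple of the positive right Perron vector. Take the largest one. If both $\phi_x<\psi_x$ and $(R\phi)_x>\zeta\phi_x$, then $\phi_x$ could be increased, a contradiction. ∎

Call a nonempty set $\mathcal A$ of agents *$(\lambda,s_0,\alpha)$-safe*, where $s_0\ge1$, if

$$U(x,s)\ge\alpha e^{-\lambda(s-s_0)}\qquad\text{for all }x\in\mathcal A,\ s\ge s_0.$$

Given $\mathcal A$ and $\lambda>0$, let $u_x=\mathbb E_xe^{-\lambda\tau_{\mathcal A}}$ for the $Q$-walk. Then

$$0<u\le1,\qquad u=1\text{ on }\mathcal A,\qquad Qu\le e^\lambda u. \tag{4}$$

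For $\epsilon\in(0,1]$, an *$\epsilon$-waiting function* is a function $\phi$ with

$$0\le\phi\le\mathbf 1_{\{u\ge\epsilon\}},\qquad Q\phi\ge e^{-\lambda/2}\phi.$$

The next lemma shows that such a function halves the rate $\lambda$.

**Lemma 3.** *Let $\mathcal A$ be $(\lambda,s_0,\alpha)$-safe.*

*(a) If $s\ge s_0+bk$, then $U(x,s)\ge\mathbb P_x(\tau_{\mathcal A}\le k)\,\alpha e^{-\lambda(s-s_0)}$ for every $x$.*

*(b) If $\phi$ is an $\epsilon$-waiting function, then $\{\phi\ge1/32\}$, if nonempty, is $(\lambda/2,s_1,\alpha_1)$-safe with*

$$s_1\le s_0+\frac{b\ln(2/\epsilon)}\lambda,\qquad\alpha_1=\frac{\alpha}{32}\Big(\frac\epsilon2\Big)^{b+1}e^{-\lambda b}.$$

*Proof.* Part (a) is immediate if $x\in\mathcal A$ or $k=0$. Otherwise it follows from (3) by induction on $k$, because $s_0+b(k-1)\le s-j\le s$.

For (b), let $k=\lfloor\ln(2/\epsilon)/\lambda\rfloor$ and $s_1=s_0+bk$. Since $u_x\le\mathbb P_x(\tau_{\mathcal A}\le k)+\epsilon/2$, this hitting probability is at least $\epsilon/2$ on the support of $\phi$. Part (a) then gives

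$$U(x,s)\ge32\alpha_1\phi_x\,e^{-\lambda(s-s_1)/2}$$

for all $x$ and $s_1\le s<s_1+b$. By (3) and $Q\phi\ge e^{-\lambda/2}\phi$, this inequality extends inductively to all $s\ge s_1$. ∎

We next construct waiting functions for which a small $\epsilon$ is compensated by a gain in volume. For large $\lambda$ we measure volume through cycles:

$$\operatorname{vol}(\mathcal A)=\sum_{\gamma\cap\mathcal A\ne\emptyset}\omega_\gamma|\gamma|,\qquad\operatorname{in}(\mathcal A)=\sum_{\gamma\subseteq\mathcal A}\omega_\gamma|\gamma|.$$

By (1), $\pi_x=\sum_{\gamma\ni x}\omega_\gamma$. Hence $\pi(\mathcal A)\le\operatorname{vol}(\mathcal A)\le1$.

**Lemma 4.** *If $\lambda\ge6$, there are $\theta\in(0,1)$ and a $\theta^{16\ell}$-waiting function $\phi$ with*

$$\operatorname{vol}\{\phi\ge1/32\}\ge e^{-\lambda/2}\,\theta^{-1/2}\operatorname{vol}(\mathcal A).$$

*Proof.* Put $q=16\ell$, $a=u^{1/q}$, $r=e^{2\lambda/q}$ and $e_{xy}=(a_y-ra_x)_+$. Since $X^{1/q}-1\le X/q$ for $X>0$,

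$$e_{xy}\le\frac{ra_x}q\,e^{-2\lambda}\,\frac{u_y}{u_x}.$$

By (4), $Pu\le2Qu\le2e^\lambda u$. Therefore $\sum_{x,y}\pi_xP_{xy}e_{xy}\le2re^{-\lambda}\pi(a)/q$.

Following a cycle from a minimizer of $a$ to a maximizer gives

$$\max_\gamma a\le r^{\ell-1}\Big(\min_\gamma a+\sum_{(x,y)\in\gamma}e_{xy}\Big).$$

Let $\Phi^+=\sum_\gamma\omega_\gamma|\gamma|\max_\gamma a$, and define $\Phi^-$ in the same way with minima. We have $\pi(a)\le\Phi^+$ and $r^\ell=e^{\lambda/8}$. Multiplying the last display by $\omega_\gamma|\gamma|$ and summing gives $\Phi^+\le e^{\lambda/8}\Phi^-+\Phi^+/8$. Thus $\Phi^-\ge2\zeta\Phi^+$, where $\zeta=e^{-\lambda/8}/4$.

Let $\mathcal B_\theta=\{a>\theta\}$. Since $\Phi^+\ge\operatorname{vol}(\mathcal A)$,

$$\int_0^1\big[\operatorname{in}(\mathcal B_\theta)-\zeta\operatorname{vol}(\mathcal B_\theta)\big]d\theta=\Phi^--\zeta\Phi^+\ge\int_0^1\frac{\zeta\operatorname{vol}(\mathcal A)}{2\sqrt\theta}\,d\theta.$$

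Choose $\theta\in(0,1)$ at which the left integrand is at least the right one, and write $\mathcal B=\mathcal B_\theta$.

Apply Lemma 2 to $P$, $\zeta$ and $\psi=\mathbf 1_{\mathcal B}+1/i$, where $i$ is a positive integer. Let $\mathcal W=\{x\in\mathcal B:\phi_x<\psi_x\}$. The arithmetic–geometric mean (AM–GM) inequality on each cycle gives

$$\zeta\pi(\mathcal W)=\sum_{x\in\mathcal W}\pi_x\frac{(P\phi)_x}{\phi_x}\ge\sum_{\gamma\subseteq\mathcal W}\omega_\gamma\sum_{(x,y)\in\gamma}\frac{\phi_y}{\phi_x}\ge\operatorname{in}(\mathcal W).$$

Consequently,

$$\operatorname{vol}(\mathcal B\setminus\mathcal W)\ge\operatorname{in}(\mathcal B)-\operatorname{in}(\mathcal W)\ge\operatorname{in}(\mathcal B)-\zeta\operatorname{vol}(\mathcal B)\ge\frac{\zeta\operatorname{vol}(\mathcal A)}{2\sqrt\theta}.$$

Let $i\to\infty$ along a subsequence on which $\mathcal W$ is constant and $\phi$ converges. The limit satisfies $0\le\phi\le\mathbf 1_{\mathcal B}$, equals 1 on $\mathcal B\setminus\mathcal W$, and obeys $Q\phi\ge P\phi/2\ge\zeta\phi/2$. Finally, $\zeta/2\ge e^{-\lambda/2}$ because $\lambda\ge6$. ∎

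For small $\lambda$ we use the measure $\mu_x=\pi_xh_x^2$. The weight $h^2$ compensates for the leak at $o$.

**Lemma 5.** *There is an absolute constant $C_2\ge16$ such that the following holds with $q=C_2\bar\kappa$. If $q\lambda_*\le\lambda<6$, there are $\theta\in(0,1)$ and a $\theta^{2q}$-waiting function $\phi$ with*

$$\mu\{\phi\ge1/32\}\ge\frac{\mu(\mathcal A)}{12\,\theta}.$$

*Proof.* Put $f=u^{1/(2q)}$ and $\Phi=\mu(f^2)\ge\mu(\mathcal A)$. The constants $C$ in this proof do not depend on $C_2$. Define

$$\Xi_y=\sum_x\pi_xP_{xy}(h_x-h_y)^2+\chi\mu_o\mathbf 1_{\{y=o\}}.$$

Expanding the square and using the Perron equation for $h$ gives, for every function $\psi$,

$$\mu(Q\psi-\psi)=\Xi(\psi)-2\lambda_*\mu(\psi). \tag{5}$$

In the free case, $\Xi=0$.

**Step 1: an energy bound.** Let $\Lambda(t)=\min\{\ell t^2,|t|\}$. For $r>0$,

$$\frac{r^q-1}q-(r-1)=\int_1^r(t^{q-1}-1)\,dt\ge\frac{\Lambda(r-1)}{16}.$$

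To see the inequality, use $|t^{q-1}-1|\ge\frac12\min\{(q-1)|t-1|,1\}$ on the half of the interval farther from 1.

Take $r=f_y^2/f_x^2$, multiply by $Q_{xy}f_x^2$, and sum over $y$. Using (4), $\sum_yQ_{xy}\le1$ and $|r-1|\ge|f_y/f_x-1|$, we get

$$(Qf^2-f^2)_x+\frac1{16}\sum_yP_{xy}f_x^2\Lambda\Big(\frac{f_y}{f_x}-1\Big)\le\frac{e^\lambda-1}qf_x^2.$$

Set $E_1=\sum_{x,y}\mu_xP_{xy}f_x^2\Lambda(f_y/f_x-1)$ and $E_2=\Xi(f^2)$. Summing against $\mu$ and applying (5) yields

$$\frac{E_1}{16}+E_2\le\Big(\frac{e^\lambda-1}q+2\lambda_*\Big)\Phi\le\frac{C\lambda}q\Phi. \tag{6}$$

**Step 2: an inequality on each cycle.** For $\psi\ge0$, define the AM–GM gap

$$\mathcal D_\gamma(\psi)=\sum_{x\in\gamma}\psi_x-|\gamma|\Big(\prod_{x\in\gamma}\psi_x\Big)^{1/|\gamma|}.$$

It satisfies

$$\mathcal D_\gamma(\psi)\le4\ell\big(\operatorname{osc}_\gamma\sqrt\psi\big)^2. \tag{7}$$

To prove (7), normalize $\max_\gamma\psi=1$. The bound is trivial if the oscillation is at least $1/2$. Otherwise $t_x=-\ln\psi_x$ lies in $[0,\,4\ln2\cdot\operatorname{osc}_\gamma\sqrt\psi]$. The inequalities $1-t\le e^{-t}\le1-t+t^2/2$ give $\mathcal D_\gamma(\psi)\le\sum_{x\in\gamma}t_x^2/2$, and $8(\ln2)^2<4$.

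For $\theta\in\{\frac12,\frac14,\dots\}$, put $f_\theta=\min\{(f-\theta)_+,\theta\}$. Then

$$\sum_\theta f_\theta=f,\qquad \frac{f^2}4\le\sum_\theta f_\theta^2\le f^2. \tag{8}$$

Indeed, if $\theta_0<f\le2\theta_0$ with $\theta_0$ dyadic, the second sum equals $(f-\theta_0)^2+\theta_0^2/3\ge f^2/4$.

We claim that

$$\sum_\theta\mathcal D_\gamma(h^2f_\theta^2)\le C\sum_{(x,y)\in\gamma}\Big[\ell\,h_x^2f_x^2\Lambda\Big(\frac{f_y}{f_x}-1\Big)+\ell^2f_y^2(h_x-h_y)^2\Big]. \tag{9}$$

Let $x_0$ maximize $hf$ on $\gamma$, with maximum value $F$. Put $\tilde f=f/f_{x_0}$, $\tilde h=h/h_{x_0}$ and

$$\Delta=\min\Big\{\tfrac12,\ \max_\gamma\max\big(|\tilde f-1|,|\tilde h-1|\big)\Big\}.$$

First, the left side of (9) is at most $144\ell F^2\Delta^2$. If $\Delta=1/2$, this holds because (8) bounds the left side by $\ell F^2$. Suppose that $\Delta<1/2$. The $f_\theta$ are nondecreasing functions of $f$ that sum to $f$, so

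$$\sum_\theta\operatorname{osc}_\gamma(hf_\theta)\le\max_\gamma h\cdot\operatorname{osc}_\gamma f+\max_\gamma f\cdot\operatorname{osc}_\gamma h\le6F\Delta.$$

The bound now follows from (7).

Second, the sum on the right side of (9) is at least $\ell F^2\Delta^2/144$. Assume that $\Delta>0$. Follow $\gamma$ from $x_0$ to the first vertex $x_j$ at which $|\tilde f-1|\ge\Delta$ or $|\tilde h-1|\ge\Delta$. Before $x_j$, both $\tilde f$ and $\tilde h$ lie in $[1/2,3/2]$. There are two cases.

- Suppose that $|\tilde f_{x_j}-1|\ge\Delta$. The numbers $t_i=|f_{x_{i+1}}/f_{x_i}-1|$, $i<j$, sum to at least $2\Delta/3$. Those with $t_i\ge\Delta/(3\ell)$ sum to at least $\Delta/3$ and satisfy $\Lambda(t_i)\ge t_i\Delta/3$. Since $h^2f^2\ge F^2/16$ before $x_j$, the first terms in (9) contribute at least $\ell F^2\Delta^2/144$.
- Otherwise $\tilde f\ge1/2$ up to and including $x_j$, and $|\tilde h_{x_j}-1|\ge\Delta$. By Cauchy–Schwarz, the second terms in (9) contribute at least $\ell F^2\Delta^2/4$.

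This proves (9). We sum it with weights $\omega_\gamma$ and use (1) and (6). Since $E_2=0$ in the free case, both cases give

$$\sum_\theta\sum_\gamma\omega_\gamma\mathcal D_\gamma(h^2f_\theta^2)\le C(\ell E_1+\ell^2E_2)\le\frac{C\bar\kappa\lambda}q\Phi. \tag{10}$$

**Step 3: constructing waiting functions.** Put $\lambda'=1-e^{-\lambda/2}$, so that $\lambda'\ge\lambda/8\ge\lambda_*$. Apply Lemma 2 to $Q$, $\zeta=e^{-\lambda/2}$ and $\psi=f_\theta^2+1/i$. Wherever $\phi<\psi$, we have $1-Q\phi/\phi=\lambda'$. Hence

$$\lambda'\mu(\psi-\phi)=\mu\Big(\psi\Big(1-\frac{Q\phi}\phi\Big)\Big)+\mu(Q\phi-\phi).$$

By (5), the second term on the right is at most $\Xi(\psi)$. By (1) and AM–GM, the first term is

$$\sum_\gamma\omega_\gamma\sum_{(x,y)\in\gamma}h_x^2\psi_x\Big(1-\frac{\phi_y}{\phi_x}\Big)+\chi\mu_o\psi_o\le\sum_\gamma\omega_\gamma\mathcal D_\gamma(h^2\psi)+\Xi(\psi).$$

Let $\phi_\theta$ be a subsequential limit as $i\to\infty$. Then $0\le\phi_\theta\le f_\theta^2$ and $Q\phi_\theta\ge e^{-\lambda/2}\phi_\theta$. Summing over $\theta$ and using (6), (8) and (10), we obtain

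$$\sum_\theta\mu(f_\theta^2-\phi_\theta)\le\frac{C\bar\kappa}q\Phi\le\frac\Phi8,$$

provided that $C_2$ is large enough. By (8), $\sum_\theta\mu(\phi_\theta)\ge\Phi/8$.

**Step 4: selecting a level.** Let $\mathcal A_\theta=\{\phi_\theta\ge\theta^2/32\}$. We have $\phi_\theta\le\theta^2\mathbf 1_{\{f>\theta\}}$ and $\sum_{\theta<f}\theta^2\le4f^2/3$. Therefore

$$\frac\Phi8\le\sum_\theta\theta^2\mu(\mathcal A_\theta)+\frac\Phi{24}.$$

Since $\sum_\theta\theta=1$, some $\theta$ satisfies $\theta\mu(\mathcal A_\theta)\ge\Phi/12$. The function $\phi_\theta/\theta^2$ is supported on $\{u>\theta^{2q}\}$ and has the required properties. ∎

### A.3 Proof of Proposition 1

Let $q=C_2\bar\kappa$ and $\lambda_j=2^{-j}\ln(2\nu)$. Let $J\ge0$ be the first index with $\lambda_J<q\lambda_\circ$. By Lemma 1, $J\le C\ln\nu$.

Since $Q_{vv}\ge1/(2\nu)$, the set $\mathcal A_0=\{v\}$ is $(\lambda_0,1,1/(2\nu))$-safe. For each $j<J$, apply Lemma 4 to $\mathcal A_j$ if $\lambda_j\ge6$, and Lemma 5 otherwise. This gives a number $\theta_j$ and an $\epsilon_j$-waiting function with $\epsilon_j\ge\theta_j^{2q}$. Lemma 3(b) then gives a $(\lambda_{j+1},s_{j+1},\alpha_{j+1})$-safe set $\mathcal A_{j+1}$.

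On nonempty sets, $\operatorname{vol}$ lies in $[1/\nu,1]$ and $\mu$ lies in $[1/\nu,\nu^C]$. Multiplying the volume inequalities separately over the two ranges of $j$ gives

$$\frac12\sum_{j<J:\ \lambda_j\ge6}\ln\frac1{\theta_j}\le\ln\nu+\frac12\sum_j\lambda_j,\qquad\sum_{j<J:\ \lambda_j<6}\ln\frac1{\theta_j}\le C\ln\nu+J\ln12.$$

Hence $\sum_{j<J}\ln(2/\epsilon_j)\le Cq\ln\nu$. Since $\lambda_j\ge q\lambda_\circ$ for $j<J$, Lemma 3(b) yields

$$\alpha_J\ge\nu^{-Cbq},\qquad s_J\le1+Cb\ln\nu/\lambda_\circ.$$

By Lemmas 1 and 3(a), for every $x$ and every $s\ge s_J+bk_\circ$,

$$U(x,s)\ge\tfrac12\nu^{-3}\,\nu^{-Cbq}\,e^{-q\lambda_\circ s}.$$

For $s\ge Cb\ln\nu/\lambda_\circ$, the right side is at least $e^{-Cq\lambda_\circ s}$. ∎

### A.4 Proof of Theorem 1

Consider the window length $B+\lceil C_1B\ln\nu/\lambda_\circ\rceil$. Call it $T_0$ in the free case, and $T_i$ in the leaky case for sub-network $i$. By Lemma 1, all these lengths are at most $B\nu^C$.

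A token at any node is at an agent for one of the next $2B$ splits. Proposition 1 and $W\ge U$ therefore give two facts about a token that starts anywhere in sub-network $i$.

- **(F)** Without fusion, it is at any prescribed agent of that sub-network after $T\ge T_0$ rounds with probability at least $\delta_0=\nu^{-CB\ell}$. For $T>T_0$, condition on its position $T_0$ rounds before the end.
- **(L)** With fusion, and for $T_i\le T\le3T_i$, it is at $o_i$ after the second split of the $T$-th round with probability at least $\delta_1=\nu^{-CB\ell^2}$.

For $M=1$, fusion is the identity and (F) proves the theorem. Now let $M\ge2$. Let $T_*=\max_{i\ge1}T_i$, attained at $i^*$, and take $C_0$ large enough that $S_0\ge\max\{T_0,3T_*\}$. Start the token at node $x$ in round $r$.

**Reaching the PS.** Let $t$ be a fusion round with $t-r+1\ge S_0$. We claim that the token visits the PS in round $t$ with probability at least

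$$p=\begin{cases}\delta_0/2&\text{if }\Gamma\ge S_0,\\ \delta_1^2/(4M)&\text{otherwise.}\end{cases}$$

If $\Gamma\ge S_0$, no earlier fusion occurs in the last $T_0$ rounds, and (F) proves the claim.

For the other case, consider any window of $T_*$ rounds that ends in a fusion round. From any starting node, the token visits the PS in this window with probability at least $\delta_1/2$. Indeed, suppose that it starts in sub-network $i$ and has not visited the PS when $T_i$ rounds remain. It is then still in sub-network $i$, and (L) applies.

If $\Gamma\ge T_*$, the window ending at $t$ contains only one fusion round, and the claim follows. If $\Gamma<T_*$, use a window ending at a fusion round in $(t-2T_*,\,t-T_*]$. With probability at least $\delta_1/(2M)$, the token visits the PS in that window and is sent to $o_{i^*}$ at the first such visit. Between $T_*$ and $3T_*$ rounds then remain. By (L), it visits the PS in round $t$ with conditional probability at least $\delta_1/2$. This proves the claim.

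**Reaching every agent.** Let $t_0$ be the first fusion round with $t_0-r+1\ge S_0$. After each fusion from $t_0$ on, every designated agent holds the token with probability at least $p/M$.

Fix a sub-network $i$. Place an auxiliary mass $p/M$ at $o_i$ at the end of round $t_0$, and let it evolve under the same failure pattern without fusion. The law of the token dominates this auxiliary mass at every node and at all later times. Splits and deliveries preserve domination. Within sub-network $i$, a fusion changes only the entry at $o_i$. It leaves that entry at least $p/M$, which is the entire auxiliary mass.

By (F), $\Psi_{xj}(r,t)\ge\delta_0p/M$ for all $j\in\mathcal V_i$ and $t\ge t_0+T_0$. This range includes all $t$ with $t-r+1\ge\Gamma+2S_0$. Finally, $\delta_0p/M\ge\delta$ when $C_0$ is large enough. ∎

### A.5 Proof of Theorem 2

We have $m_j[t]=\sum_k\Psi_{kj}(1,t)\ge N\delta$, where $k$ ranges over agents.

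Consider a stochastic matrix with a column bounded below by $\delta$. It multiplies the oscillation of any vector by at most $1-\delta$. By Theorem 1, each column of $\Psi(r,t)$ therefore has oscillation at most $(1-\delta)^{\lfloor(t-r+1)/S\rfloor}$. Since $m_j[t]/N$ is a convex combination of the entries of column $j$,

$$\Big|\Psi_{kj}(r,t)-\frac{m_j[t]}N\Big|\le(1-\delta)^{\lfloor(t-r+1)/S\rfloor}. \tag{11}$$

Apply (11) to the identity

$$z_j[t]-\frac{m_j[t]}N\sum_kw_k=\sum_kw_k\Big(\Psi_{kj}(1,t)-\frac{m_j[t]}N\Big)$$

and divide by $m_j[t]$. ∎

### A.6 Proof of Theorem 3

**The networks.** The first network has $\ell$ cyclically ordered layers of $k$ agents. Each agent links to every agent of the next layer. Label each layer by $\mathbb Z_k$. For even $\ell$, the cycles $(a,a',\dots,a,a')$ partition the links. For odd $\ell$, the cycles $(a,a',\dots,a,a',a+a')$ do so.

Put $R=\ell-1$. Assign levels $0,\dots,R$ to the layers so that each link lowers the level by one modulo $\ell$, and take $v$ at level 0. In the tree, the level is the depth and $v$ is the root. In both networks no link lowers the level by more than one. A virtual node belongs to the level and layer of its sender.

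**Part (a).** Fix a deadline $T$. Divide the $R(B-1)$ rounds ending at $T$ into phases $p=R,R-1,\dots,1$ of $B-1$ rounds each. In phase $p$, exactly the links from level $p$ to level $p-1$ fail. Repeating this pattern with any period of at least $BR$, with no other failures, satisfies Assumption 2.

Observe the token just after each delivery. If its level is ever at least the current phase number, this remains true until $T$, and the token misses $v$. A token that is at $v$ in round $T$ must therefore remain at agents below level $R$ throughout the phases.

The probability of any such trajectory is at most its probability under the failure-free chain $\hat P$. This chain stays at $x$ with probability $(d_x+1)^{-2}$ and otherwise moves to a uniform out-neighbor. The trajectory has $J=R(B-1)-1$ steps.

In the layered network, at most $R-1$ of these steps are moves. The probability is therefore at most

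$$2^J(k+1)^{-2R(B-2)}\le(2/k)^{2R(B-2)}\le n^{-B\ell/12}\le\varepsilon.$$

Here we used $2/k\le n^{-1/4}$, $R\ge\ell/2$ and $B-2\ge B/3$. For $k=1$, the first expression gives the bound in Remark 2.

In the tree, $V_x=2^{-\operatorname{level}(x)/2}$ satisfies $\hat PV\le\frac{1+10\sqrt2}{16}V<0.95V$ below level $R$. Since $V\le V_v=1$, the probability is at most $0.95^J\le0.95^{RB/3}\le n^{-B/100}$.

The total mass is $n$, so in both networks $m_v[T]\le n\varepsilon$.

**Part (b).** Use the pattern above in both copies, with deadlines at the fusion rounds. Give input $+1$ to the first copy and $-1$ to the second. Corresponding nodes always have equal masses and opposite values. Fusion thus leaves the masses unchanged and halves $z_v$. Each fusion lowers the total value in the first copy by at most $n\varepsilon/2$. At time $t=\lfloor\Gamma/\varepsilon\rfloor$, this total is at least $n/2$, so some node has ratio $z/m\ge1/2$.

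A virtual node holds only shares split off in the last $B$ rounds. The ratio of each share is an output of its sender in $[t-B,t]$, or twice such an output. Hence some agent outputs at least $1/4$ at a time in $[t-B,t]$. The true average is 0, which proves (b).

**Part (c).** Write $\ell=2\ell'$, and first let $\ell'\ge2$. Number the layers in the direction of the links. Divide time into phases $p=0,1,\dots$ of $B-1$ rounds. In phase $p$, the links leaving layers $p$ and $p+\ell'$ modulo $\ell$ fail. Call layers $p-\ell'+1,\dots,p$ the *moving half*. Give input $+1$ to the initial moving half and $-1$ to the other layers.

Follow a token that starts in the moving half, and lift its layer to an integer $Y$, initially in $\{-\ell'+1,\dots,0\}$. The failures ensure that $Y\le p$ during phase $p$. Let $Z_p=p-Y$ at the start of phase $p$. The token stays in the moving half until the first $p$ with $Z_p\ge\ell'$.

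For that $p$, put $a=\min\{p,\ell'-1\}$. In the preceding $a$ phases the token advances at most $a-1$ times. It never reaches the front layer of the moving half in those phases, since that would give $Z_p\le a$. So the links leaving its layer are operational in all these $a(B-1)$ rounds, and it fails to advance in at least $a(B-2)$ of them.

Each failure to advance over operational links has conditional probability at most $1/k$. The probability of leaving at phase $p$ is therefore at most

$$2^{a(B-1)}k^{-a(B-2)}\le(4/k)^{a(B-2)}.$$

For $a=\ell'-1\ge\ell/4$, this is at most $\varepsilon$. The terms with smaller $a$ sum to at most $1/15$. Thus the token leaves by time $t=\lfloor1/(6\varepsilon)\rfloor$ with probability at most $1/15+1/6<1/4$.

For $\ell=2$, let all links work only in rounds divisible by $B$, and let the moving half switch layers in those rounds. A token misses a given switch with probability at most $k^{-(2B-1)}\le\varepsilon$, so the same estimate holds.

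By symmetry, the moving half holds mass $n/2$. At time $t$, at least three quarters of this mass comes from inputs $+1$. Some node therefore has ratio at least $1/2$, and we conclude as in (b). ∎

## B State Estimation

### B.1 Proof of Theorem 4

Unrolling (2) gives

$$z_j[t]-m_j[t]\bar z[t]=\sum_{r=1}^t\sum_kA^{t-r}g_k[r]\Big(\Psi_{kj}(r+1,t)-\frac{m_j[t]}N\Big).$$

By (11), $\|A\|\le1$ and $m_j[t]\ge N\delta$, for $t\ge S$ we have

$$\Big\|\frac{z_j[t]}{m_j[t]}-\bar z[t]\Big\|\le\frac1{N\delta}\sum_{r=1}^t(1-\delta)^{\lfloor(t-r)/S\rfloor}\sum_k\|g_k[r]\|. \tag{12}$$

Take $A=I$ and $g_k[r]=H_k^\top y_k[r]$. By Minkowski's inequality, the root mean square of the right side is at most $LS/\delta^2$. Since $\hat w[t]=NK^{-1}\bar z[t]/t$, the first claim follows.

In the scalar model, $K=N$ and we may take $L=\sqrt2$. Each agent's root mean squared error is then at most

$$\frac1{\sqrt{Nt}}+\frac{\sqrt2\,S}{\delta^2t}.$$

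This is at most $\sqrt{2/(Nt)}$ when $t\ge12NS^2/\delta^4$.

For the lower bound, use the failure pattern of Theorem 3(a), and let $t$ be a positive multiple of $B\ell$. The independent noise $\xi_v[t]$ enters $\hat w_v[t]$ with coefficient $1/(t\,m_v[t])$. The mean squared error is therefore at least $(tn\varepsilon)^{-2}$. This exceeds $2/(nt)$ whenever $t<1/(2n\varepsilon^2)$. ∎

## C Tracking Analysis

### C.1 Proof of Theorem 5

For $1\le r\le t$, we have $1/r\le(t-r+1)/t$. The right side of (12) is therefore at most

$$\frac{\eta L_0}{\delta t}\sum_{i\ge0}(i+1)(1-\delta)^{\lfloor i/S\rfloor}\le\frac{\eta L_0S^2}{\delta t}\sum_{a\ge0}(a+1)(1-\delta)^a=\frac{\eta L_0S^2}{\delta^3t}.\qquad∎$$
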